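# How Often Must a Subgradient Method Switch? Nearly Tight Bounds for Weakly Convex Optimization with Weakly Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A switching subgradient method inspects function values and then steps along a subgradient of the objective or of one constraint. For Lipschitz, weakly convex problems on a compact convex set, the method of Ma, Lin and Yang finds a nearly $\epsilon$-stationary point in $O(\epsilon^{-4})$ steps, and it may change function at every step. We determine how many such switches are needed, for dimension-free guarantees with exact oracles, a feasible start and free function values. With $m$ constraints, the answer is $\min\{\sqrt m\,\epsilon^{-3},\epsilon^{-4}\}$, up to a factor $O(\sqrt{\log(m+1)})$. The lower bound holds for all randomized algorithms, even with a convex objective and a constant uniform Slater margin. A randomized method attains it with $\tilde O(\epsilon^{-4})$ subgradients and no constraint qualification. For nearly $\epsilon$-KKT points, with $m\ge2$ and a small uniform Slater margin $\sigma\ge\epsilon^2$, the answer is $\min\{\sqrt m\,\sigma^{-1}\epsilon^{-3},\sigma^{-3/2}\epsilon^{-4}\}$, up to the same factor.

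## 1. Introduction

We study the problem

$$
\min_{x\in\mathcal X} f(x)\equiv f_0(x)\quad\text{s.t.}\quad g(x)\equiv\max_{j=1,\dots,m}f_j(x)\le0, \tag{1}
$$

where $\mathcal X$ is compact and convex, and each $f_j$ is Lipschitz, weakly convex and possibly non-smooth. Ma, Lin and Yang (2020) add a quadratic term to both $f$ and $g$, and solve the resulting convex subproblems with a variant of the switching method of Polyak (1967). Under a uniform Slater condition, they reach a nearly $\epsilon$-stationary point with $O(\epsilon^{-4})$ subgradients.

This number of subgradients is optimal even without constraints (Li and Pan, 2026). An unconstrained lower bound, however, says nothing about how closely the work on the objective and on the constraints must be interleaved. Could a method work on one function for a long time, and only occasionally turn to another? We show that this is possible to a limited extent, and we find the limit.

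### 1.1 Switching in Learning Problems with Constraints

In multi-class Neyman–Pearson classification, each $f_j$ is a loss on the data of a different class. In learning with fairness constraints, the objective and the constraints may also use different data. A switch then moves the subgradient computation to another data set or another machine.

A switching method tests feasibility at every step, so our main model does not count function evaluations as switches. This makes the lower bounds stronger. For fixed $m$, counting them changes only constants (Remark 2).

### 1.2 Contributions

The Lipschitz constant, weak convexity modulus, regularization parameter and diameter are treated as constants here. Oracles are exact, and a feasible point is given. The lower bounds are for small $\epsilon$ and sufficiently high dimension.

- **Lower bound.** Every randomized algorithm needs $\Omega(\min\{\sqrt m\,\epsilon^{-3},\epsilon^{-4}\})$ switches to find a nearly $\epsilon$-stationary point (Theorem 4). In particular, the switch count of Ma, Lin and Yang is optimal when $m\ge\epsilon^{-2}$.
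- **Upper bound.** A randomized method matches this bound up to a factor $O(\sqrt{\log(m+1)})$. It uses $\tilde O(\epsilon^{-4})$ subgradients and no Slater condition (Theorem 2). Thus the optimal number of switches between an objective and one constraint is $\Theta(\epsilon^{-3})$.
- **The Slater margin.** Let the uniform Slater margin $\sigma$ lie between $\epsilon^2$ and a small constant. For $m\ge2$, a nearly $\epsilon$-KKT point takes $\tilde\Theta(\min\{\sqrt m\,\sigma^{-1}\epsilon^{-3},\sigma^{-3/2}\epsilon^{-4}\})$ switches (Theorems 3 and 4). For every $m\ge1$, it takes $\Theta(\sigma^{-3/2}\epsilon^{-4})$ subgradients (Corollary 1).

## 2. Related Work

Quadratic regularization of non-convex constraints was proposed by Ma, Lin and Yang (2020) and by Boob, Deng and Lan (2023). Jia and Grimmer (2025) obtain feasible approximate Fritz John points in $O(\epsilon^{-4})$ steps without a constraint qualification. Huang and Lin (2023) analyze a single-loop switching method, and Upadhyay et al. (2026) study federated switching. Li and Pan (2026) bound the number of queries for weakly convex minimization from below, and Liu (2026) does so for parallel rounds. Wu, Gu and Yang (2026) give lower bounds for smooth nonconvex–concave minimax problems. We know of no earlier lower bound on the number of switches for (1).

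The closest lower bounds concern convex sums. Arjevani and Shamir (2015) divide the odd and even links of a chain between two machines. Woodworth and Srebro (2016) give separate chains to pairs of summands, which produces a factor $\sqrt m$. We use both ideas, together with the usual random rotation (see also Carmon et al., 2020). The new ingredient is a chain whose convex links force a long ramp, which a separable non-convex term keeps pushing forward. For two functions, this extends the useful length of the chain from $\epsilon^{-1}$ to $\epsilon^{-3}$ inside a bounded domain.

In convex optimization, local work is known to save communication rounds (Lan, Lee and Zhou, 2020) and projections (Thekumparampil et al., 2020). Carmon et al. (2021) minimize a maximum of $m$ convex, Lipschitz, $O(1/\epsilon)$-smooth functions with $\tilde O(m\epsilon^{-2/3}+\sqrt m\,\epsilon^{-1})$ queries. Applied to exact Moreau envelopes, their result suggests $\tilde O(m\epsilon^{-8/3}+\sqrt m\,\epsilon^{-3})$ switches for (1). Our method uses function values to avoid the first term, and it also controls the total number of subgradients.

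Several parts of our method are borrowed. The merit function is a regularized improvement function (Sagastizábal and Solodov, 2005). The accelerated loop follows Allen-Zhu (2017) and Zhou, Shang and Cheng (2018). Bias is reduced by multilevel sampling (Blanchet and Glynn, 2015; Asi et al., 2021), and rejection sampling of softmax weights appears in Carmon et al. (2024). What we add is a variance-reduced softmax gradient estimator that does not need the normalizing constant. Its pairwise ratio resembles the acceptance rule of Barker (1965).

For nearly $\epsilon$-KKT points, the analysis of Ma, Lin and Yang gives $O(\sigma^{-5/2}\epsilon^{-4})$ subgradients. This comes from using their $O(\sigma^{-1/2}\epsilon^{-4})$ bound at accuracy $\epsilon\sqrt\sigma$, as their multiplier bound requires. Our improvement rescales the constraints, as exact penalty methods do (Liu and Xu, 2025; Yang et al., 2025). The main contribution of Corollary 1 is therefore its lower bound.

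## 3. Preliminaries

Norms are Euclidean, $\mathcal N_{\mathcal X}$ is the normal cone, and $t_+=\max\{t,0\}$. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. We fix $\hat\rho>\rho>0$ and write $\mu=\hat\rho-\rho$ and $n=m+1$.

**Assumption 1.**

- A. Each $f_j$ is $\rho$-weakly convex and $M$-Lipschitz on an open convex set containing $\mathcal X$.
- B. The set $\mathcal X$ is known, compact and convex, with diameter at most $D$.
- C. A point $x_0\in\mathcal X$ with $g(x_0)\le0$ is given.

Let $\Delta>0$ be a known upper bound on $f(x_0)-\min_{\mathcal X}f$, for example $MD$. The next condition is used only where stated.

**Assumption 2** (uniform Slater condition with margin $\sigma$). For every $x\in\mathcal X$ with $g(x)\le\epsilon^2$,

$$
\min_{y\in\mathcal X}\Big\{g(y)+\frac{\hat\rho}2\|y-x\|^2\Big\}<-\sigma. \tag{2}
$$

Following Ma, Lin and Yang, define

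$$
\hat x=\arg\min_{y\in\mathcal X}\Big\{f(y)+\frac{\hat\rho}2\|y-x\|^2:\ g(y)+\frac{\hat\rho}2\|y-x\|^2\le0\Big\}. \tag{3}
$$

**Definition 1.** A point $x\in\mathcal X$ is *nearly $\epsilon$-stationary* if (3) is feasible and $\|\hat x-x\|\le\epsilon$.

**Definition 2.** A point $x\in\mathcal X$ with $g(x)\le0$ is an *$\epsilon$-KKT point* if some $\lambda\ge0$, $\zeta_0\in\partial f(x)$ and $\zeta\in\partial g(x)$ satisfy

$$
\mathrm{Dist}(-\zeta_0-\lambda\zeta,\mathcal N_{\mathcal X}(x))\le\epsilon,\qquad|\lambda g(x)|\le\epsilon^2. \tag{4}
$$

A point of $\mathcal X$ within distance $\epsilon$ of such a point is *nearly $\epsilon$-KKT*.

The following variant of the multiplier bound of Ma, Lin and Yang connects the two notions.

**Lemma 1.** *Let Assumption 1 hold, let (2) hold at all feasible points, and let $f$ have subgradients of norm at most $M_0$. Put $A=2(1+M_0/\sqrt{\sigma\mu})$. If $x$ is nearly $\epsilon$-stationary and $\hat\rho\epsilon\le\sqrt{\sigma\mu}/2$, then $\hat x$ satisfies (4) with right-hand sides $A\hat\rho\epsilon$ and $A\hat\rho\epsilon^2/2$.*

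**Definition 3.** A *call* $(x,j)\in\mathcal X\times\{0,\dots,m\}$ returns all values $f_0(x),\dots,f_m(x)$ and one subgradient of $f_j$ at $x$. A *visit* is a maximal sequence of consecutive calls with the same index. A *switch* is the passage from one visit to the next.

Computation between calls is unrestricted. All proofs are in the appendix.

## 4. A Quadratically Regularized Method with Few Switches

For a feasible $x$, let $\mathcal Y=\{y\in\mathcal X:\|y-x\|\le\epsilon\}$ and

$$
F_0(y)=f(y)-f(x)+\frac{\hat\rho}2\|y-x\|^2,\qquad F_j(y)=f_j(y)+\frac{\hat\rho}2\|y-x\|^2\quad(j\ge1).
$$

Our subproblem is to minimize $H_x=\max_{0\le j\le m}F_j$ over $\mathcal Y$. Set

$$
G=M+\hat\rho\epsilon,\qquad\delta=\frac{\mu\epsilon^2}{16},\qquad\kappa=\frac G{\mu\epsilon}\ge1.
$$

On $\mathcal Y$, each $F_j$ is $\mu$-strongly convex and has subgradients of norm at most $G$.

**Definition 4.** A *subproblem oracle* maps a feasible $x$ to a random $y\in\mathcal Y$ with $\mathbb EH_x(y)-\min_{\mathcal Y}H_x\le\delta/2$.

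> **Algorithm 1: Outer loop**
>
> 1. Set $T=\lceil20\Delta/\delta\rceil$.
> 2. For $t=0,\dots,T-1$, obtain $y$ from the subproblem oracle at $x_t$. Set $x_{t+1}=y$ if $H_{x_t}(y)\le-\delta$, and $x_{t+1}=x_t$ otherwise.
> 3. Return $x_R$, with $R$ uniform on $\{0,\dots,T-1\}$.

**Lemma 2.** *Under Assumption 1, if $x$ is feasible and not nearly $\epsilon$-stationary, then $\min_{\mathcal Y}H_x\le-2\delta$.*

**Theorem 1.** *Under Assumption 1, the output of Algorithm 1 is feasible, and it is nearly $\epsilon$-stationary with probability at least $9/10$.*

### 4.1 Oracle for the Subproblem

We use one standard result (Lacoste-Julien, Schmidt and Bach, 2012). For a $\mu'$-strongly convex function with subgradients bounded by $G'$ on a closed convex set, $K$ projected subgradient steps with weighted averaging give error at most

$$
2G'^2/(\mu'K). \tag{5}
$$

Applied to $H_x$, this gives a subproblem oracle with $O(\kappa^2)$ calls. To save switches, we smooth each function separately. Let $\eta=\delta/(4+4\log n)$ and $\gamma=\eta/G^2$, and define

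$$
E_j(y)=\min_{u\in\mathcal Y}\Big\{F_j(u)+\frac{\|u-y\|^2}{2\gamma}\Big\},\qquad
\Phi=\eta\log\sum_je^{E_j/\eta},\qquad p_j=e^{(E_j-\Phi)/\eta}.
$$

**Local work.** To approximate $E_j(y)$, run $K$ steps of (5) on its defining problem, restricted to $\|u-y\|\le\gamma G$. This takes one visit. If $u$ is the result, set

$$
E_j^K(y)=\min\Big\{F_j(y),\,F_j(u)+\frac{\|u-y\|^2}{2\gamma}\Big\},\qquad d_j^K(y)=\frac{y-u}\gamma.
$$

A *snapshot* at $w\in\mathcal Y$ consists of the vectors $c_j=d_j^K(w)$ and the probabilities $q_j\propto\exp(E_j^K(w)/\eta)$.

**Gradient estimator.** Given a snapshot, a point $y\in\mathcal Y$ and a precision $K'$, draw two independent indices.

- Draw $j$ from $q$.
- Propose $i$ with probability proportional to $\exp(F_i(y)/\eta)$, and accept it with probability $\exp((E_i^{K'}(y)-F_i(y))/\eta)$. Repeat until a proposal is accepted.

Then set

$$
V^{K'}=\sum_lq_lc_l+d_i^{K'}(y)-c_i+\beta(c_i-c_j),\qquad
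\beta=\tanh\Big(\frac{E_i^{K'}(y)-E_j^{K'}(y)}{2\eta}-\frac12\log\frac{q_i}{q_j}\Big).
$$

Finally, draw an independent $J\ge1$ with $\Pr(J=l)=2^{-l}$. For an integer $\Lambda\ge1$, let

$$
\hat V(y)=V^K+\mathbf 1_{\{J\le\Lambda\}}\,2^J\big(V^{2^JK}-V^{2^{J-1}K}\big).
$$

All precisions share the index $j$, the proposals, and the uniform variables used for acceptance. Write $\mathcal B_h(w,y)=h(w)-h(y)-\langle\nabla h(y),w-y\rangle$.

**Lemma 3.** *In expectation, computing $\hat V(y)$ takes $O(1)$ switches and $O(\Lambda K)$ calls. For an absolute constant $C$,*

$$
\|\mathbb E\hat V(y)-\nabla\Phi(y)\|\le CG2^{-\Lambda/2},\qquad
\mathbb E\|\hat V(y)-\nabla\Phi(y)\|^2\le\frac{32G^2}\eta\mathcal B_\Phi(w,y)+\frac{C\Lambda G^2}K.
$$

Below, $C_1$ and $C_2$ are sufficiently large absolute constants.

> **Algorithm 2: Subproblem oracle**
>
> 1. If $n\log n>\kappa^2$, return the result of $\lceil64\kappa^2\rceil$ steps of (5) on $H_x$.
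> 2. Set $S=\lceil C_1\kappa\sqrt{(\log n)/n}\rceil$, $\Lambda=\lceil2\log_2(C_2\kappa S)\rceil$, $K=\lceil C_2S\Lambda\rceil$ and $L=34G^2/\eta$.
> 3. Let $w_0$ be the result of $n$ steps of (5) on $H_x$, and set $z=w_0$.
> 4. For $s=0,\dots,S-1$:
>    - Set $\theta_s=2/(s+4)$ and take a snapshot at $w_s$.
>    - Repeat $n$ times: set $y=\theta_sz+(1-\theta_s)w_s$, then $z\leftarrow\mathrm{Proj}_{\mathcal Y}\big(z-\hat V(y)/(L\theta_s)\big)$.
>    - Set $w_{s+1}=\theta_s\bar z+(1-\theta_s)w_s$, where $\bar z$ averages the $n$ new values of $z$.
> 5. Return $w_S$.

**Theorem 2.** *Under Assumption 1, Algorithm 2 is a subproblem oracle. In expectation it makes $O(\min\{\kappa\sqrt{n\log n},\kappa^2\})$ switches and $O(\kappa^2\log n\log^2(2\kappa))$ calls. For fixed $\rho,\hat\rho,M,D$ and $\epsilon\le1$, Algorithm 1 with $\Delta=MD$ therefore makes, in expectation,*

$$
O\big(\min\{\sqrt{m\log(m+1)}\,\epsilon^{-3},\ \epsilon^{-4}\}\big)\ \text{switches and}\ \tilde O(\epsilon^{-4})\ \text{calls}.
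$$

**Remark 1.** Stopping when either count exceeds twenty times its expected bound gives worst-case budgets and success probability at least $4/5$. Under Assumption 2, an $\epsilon^2$-feasible start also suffices, because $O(1/\sigma)$ steps of (5) on the problem in (2) produce a feasible point.

### 4.2 Nearly KKT Points

**Theorem 3.** *Fix $\rho,\hat\rho,M,D$, and let Assumptions 1 and 2 hold with $\sigma,\epsilon\in(0,1]$. Apply Algorithms 1 and 2 to the constraints $f_j/\sqrt\sigma$, with accuracy $c\epsilon\sqrt\sigma$ for a small constant $c$. The output is feasible, and it is nearly $\epsilon$-KKT for (1) with probability at least $9/10$. The expected cost is*

$$
O\big(\min\{\sqrt{m\log(m+1)}\,\sigma^{-1}\epsilon^{-3},\ \sigma^{-3/2}\epsilon^{-4}\}\big)\ \text{switches and}\ \tilde O(\sigma^{-3/2}\epsilon^{-4})\ \text{calls}.
$$

## 5. Lower Bounds

**Theorem 4.** *Fix $M,D>0$ and $\hat\rho>\rho>0$. There are constants $c,\epsilon_0,\sigma_0\in(0,1)$ for which the following holds whenever $\epsilon\le\epsilon_0$ and $Q\ge1$. In each case below, there is a distribution over instances satisfying Assumptions 1 and 2, in dimension $Q\log(2Q)\,\mathrm{poly}(1/\epsilon)$, on which every randomized algorithm with at most $Q$ calls and the stated number of switches succeeds with probability at most $1/10$.*

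*(a) Here $m\ge1$, $\sigma=\sigma_0$, and the objective is convex. The task is to find a nearly $\epsilon$-stationary point with at most $c\min\{\sqrt m\,\epsilon^{-3},\epsilon^{-4}\}$ switches.*

*(b) Here $m\ge2$, $\epsilon^2\le\sigma\le\sigma_0$, and the objective is linear. The task is to find a nearly $\epsilon$-KKT point with at most $c\min\{\sqrt m\,\sigma^{-1}\epsilon^{-3},\sigma^{-3/2}\epsilon^{-4}\}$ switches.*

**Corollary 1.** *Under Assumptions 1 and 2, let $m\ge1$, $\epsilon\le\epsilon_0$ and $\epsilon^2\le\sigma\le\sigma_0$. The optimal dimension-free number of calls for finding a nearly $\epsilon$-KKT point with probability $2/3$ is $\Theta(\sigma^{-3/2}\epsilon^{-4})$.*

### 5.1 The Hard Instance

We first take $\rho=1$, $M=D=5$ and $\epsilon\le1/7200$. Let $r\in(0,1]$, with $r=1$ if $m=1$. The Slater margin will be of order $r^2$. Set

$$
\bar\epsilon=1800r\epsilon,\qquad
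b=\min\Big\{\max\{1,\lfloor m/2\rfloor\},\Big\lfloor\frac1{16\bar\epsilon^2}\Big\rfloor\Big\},\qquad
k=4\Big\lfloor\frac1{4\bar\epsilon\sqrt b}\Big\rfloor,
$$

$$
a=\frac{\bar\epsilon}{\sqrt{kb}},\qquad\tau=\frac ak,\qquad N=\Big\lfloor\frac{rk}{\bar\epsilon^2}\Big\rfloor.
$$

Since $\bar\epsilon\le r/4$, and $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we have

$$
k\ge4,\qquad a\le\frac r4,\qquad ak^{3/2}b\le1,\qquad\frac r2\le a^2bN\le r,\qquad bN\ge\frac{r\sqrt b}{4\bar\epsilon^3}. \tag{6}
$$

A vector $y\in\mathbb R^{bN}$ consists of $b$ *chains* $(y_{c,1},\dots,y_{c,N})$. Put $y_{c,0}=a$, and define the *links*

$$
e_{c,i}(y)=y_{c,i-1}-y_{c,i}-\tau,\qquad i=1,\dots,N.
$$

Index $2c-1$ owns the odd links of chain $c$, and index $2c$ owns its even links. If $m=1$, index $0$ owns the even links instead. Let $P_j(y)$ be the Euclidean norm of the positive parts of the links owned by $j$, with $P_j=0$ if $j$ owns none. Each $P_j$ is convex and $\sqrt2$-Lipschitz.

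Next, define

$$
v(t)=t-\mathrm{Proj}_{[-a,a]}(t),\qquad\psi(t)=\Big(\frac a4-\Big|t-\frac a2\Big|\Big)_+,
$$

$$
\Psi(y)=\sum_{c,i}\int_0^{y_{c,i}}\psi(t)\,dt,\qquad h(y)=\frac12\sum_{c,i}v(y_{c,i})^2-\Psi(y).
$$

Let $U\in\mathbb R^{d\times bN}$ be uniformly random with orthonormal columns. On $\mathcal X=\{(x,z):\|x\|\le2,\ |z|\le1\}$, with starting point $(0,1)$, the instance is

$$
f_0(x,z)=z+P_0(U^\top x),\qquad f_j(x,z)=h(U^\top x)+P_j(U^\top x)-rz\quad(j\ge1). \tag{7}
$$

The oracle returns the subgradient of least norm.

The links allow a chain to descend from $a$ to $0$ only along a ramp of at least $k$ coordinates. The force $\psi$ pushes this ramp upward with total strength of order $a\sqrt k$, wherever the ramp lies. The next lemma makes this precise for one chain.

**Lemma 4.** *Let $y\in\mathbb R^N$, $y_0=a$ and $e_i=y_{i-1}-y_i-\tau$. Let $w\in\mathbb R_+^N$ vanish wherever $e_i<0$, and put $w_{N+1}=0$. Define*

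$$
v_i=v(y_i),\qquad\xi_i=v_i-\psi(y_i)-w_i+w_{i+1},\qquad t=\|\xi\|/(a\sqrt k).
$$

*Then:*

1. *$\langle\xi,v\rangle\ge\|v\|^2$.*
2. *$\|w\|\le4t(3+t)ak^{3/2}$.*
3. *If all $e_i\le0$ and some $y_i<3a/8$, then $t\ge1/192$.*

**Lemma 5.** *Instance (7) satisfies Assumption 1 with $\rho=1$ and $M=D=5$. For all $\hat\rho\ge1$ and $p\in\mathcal X$,*

$$
\min_{p'\in\mathcal X}\Big\{g(p')+\frac{\hat\rho}2\|p'-p\|^2\Big\}\le g(p)_+-\frac{r^2}{128\hat\rho}. \tag{8}
$$

*At every $\epsilon$-KKT point $(x,z)$, more than $bN/2$ coordinates of $U^\top x$ are at least $3a/8$.*

**Lemma 6.** *Let $Q'=Q+1$ and $d\ge Q'+bN+128\,Q'bN\tau^{-2}\log(20Q'bN)$. Suppose an algorithm makes at most $Q$ calls and at most $bN/4$ visits on (7). With probability at least $9/10$, its output is at distance at least $\sqrt{r/128}$ from every $\epsilon$-KKT point.*

**Remark 2.** Suppose a call $(x,j)$ returns the value and a subgradient of $f_j$ only. Theorem 4 then holds in dimension $\log(2Q)\,\mathrm{poly}(1/\epsilon)$, as shown at the end of Appendix A.8. For fixed $m$, our upper bounds are unchanged, because local work on $E_j$ evaluates only $f_j$.

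## 6. Conclusion

For Lipschitz weakly convex problems with exact oracles, a feasible start and free function values, the dimension-free number of switches needed for near stationarity is $\tilde\Theta(\min\{\sqrt m\,\epsilon^{-3},\epsilon^{-4}\})$. It can be attained with a nearly optimal number of subgradients. We have not closed the $\sqrt{\log(m+1)}$ gap or derandomized the upper bound. The dependence of the switch count on $\sigma$ is determined here only for $m\ge2$.

## A. Appendix

### A.1 Proof of Lemma 1

The Fritz John conditions for the convex problem (3) give $\alpha_0,\alpha_1\ge0$ with sum one, $\zeta_0\in\partial f(\hat x)$ and $\zeta\in\partial g(\hat x)$, such that

$$
-\alpha_0\zeta_0-\alpha_1\zeta-\hat\rho(\hat x-x)\in\mathcal N_{\mathcal X}(\hat x),\qquad
\alpha_1\Big(g(\hat x)+\frac{\hat\rho}2\|\hat x-x\|^2\Big)=0.
$$

It suffices to show $\alpha_0\ge1/A$ and take $\lambda=\alpha_1/\alpha_0$. This is immediate if $\alpha_1=0$.

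Otherwise $0\ge g(\hat x)\ge-\hat\rho\epsilon^2/2\ge-\sigma/2$. Take $y$ from (2) at the feasible point $\hat x$, and put $R=\|y-\hat x\|$. Weak convexity gives

$$
\langle\zeta,y-\hat x\rangle\le g(y)-g(\hat x)+\frac\rho2R^2\le-\frac\sigma2-\frac\mu2R^2\le-R\sqrt{\sigma\mu}.
$$

In particular $R>0$. Pairing the normal vector with $y-\hat x$ yields

$$
(1-\alpha_0)\sqrt{\sigma\mu}\le\alpha_0M_0+\hat\rho\epsilon\le\alpha_0M_0+\sqrt{\sigma\mu}/2.
$$

Hence $\alpha_0\ge1/A$. ∎

### A.2 Proof of Lemma 2 and Theorem 1

A feasible $x$ is feasible for (3), so $H_x(\hat x)\le0=H_x(x)$. If $\|\hat x-x\|>\epsilon$, the point $y\in[x,\hat x]$ at distance $\epsilon$ from $x$ satisfies $H_x(y)\le0$. Strong convexity gives $H_x((x+y)/2)\le-\mu\epsilon^2/8=-2\delta$. This proves Lemma 2.

An accepted step preserves feasibility and lowers $f$ by at least $\delta$, so at most $\Delta/\delta$ steps are accepted. If $x_t$ is not nearly $\epsilon$-stationary, Lemma 2 and Markov's inequality show that its step is accepted with conditional probability at least $1/2$. The expected number of such indices $t$ is therefore at most $2\Delta/\delta\le T/10$. ∎

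### A.3 Proof of Lemma 3

**Envelopes.** Each $E_j$ is convex on the whole space and has a $(1/\gamma)$-Lipschitz gradient. Hence

$$
\|\nabla E_j(y)-\nabla E_j(w)\|^2\le(2/\gamma)\,\mathcal B_{E_j}(w,y). \tag{9}
$$

Let $y\in\mathcal Y$, and let $u^*$ be the minimizer defining $E_j(y)$. Strong convexity gives $\|u^*-y\|^2/\gamma\le F_j(y)-F_j(u^*)\le G\|u^*-y\|$. Thus $\|u^*-y\|\le\gamma G$ and $\|\nabla E_j(y)\|\le G$. The Lipschitz bound also gives, on $\mathcal Y$,

$$
F_j-\eta/2\le E_j\le F_j,\qquad H_x-\eta/2\le\Phi\le H_x+\eta\log n. \tag{10}
$$

The restricted local problem is $(1/\gamma)$-strongly convex, with subgradients bounded by $2G$. By (5) and strong convexity,

$$
0\le E_j^K-E_j\le8\eta/K,\qquad\|d_j^K-\nabla E_j\|^2\le16G^2/K,\qquad\|d_j^K\|\le G. \tag{11}
$$

Substituting $\eta\log p_j=E_j-\Phi$ and $\nabla\Phi=\sum_jp_j\nabla E_j$ verifies the identity

$$
\mathcal B_\Phi(w,y)=\sum_jp_j(y)\,\mathcal B_{E_j}(w,y)+\eta\,\mathrm{KL}(p(y)\,\|\,p(w)). \tag{12}
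$$

Since $|E_j(w)-E_j(y)|\le G\|w-y\|$ on $\mathcal Y$, Hoeffding's lemma bounds the last term by $G^2\|w-y\|^2/(2\eta)$. Therefore

$$
\mathcal B_\Phi(w,y)\le(G^2/\eta)\|w-y\|^2\qquad(w,y\in\mathcal Y). \tag{13}
$$

**The exact estimator.** Define $V$ like $V^{K'}$, but with exact envelope values and gradients at $y$. The snapshot is unchanged. Write $p=p(y)$. The accepted index $i$ now has law $p$, and

$$
\beta=\beta_{ij}=\frac{p_iq_j-p_jq_i}{p_iq_j+p_jq_i}.
$$

The vector $\beta_{ij}(c_i-c_j)$ is symmetric in $(i,j)$, so

$$
\mathbb E\,\beta(c_i-c_j)=\frac12\sum_{i,j}(p_iq_j-p_jq_i)(c_i-c_j)=\sum_i(p_i-q_i)c_i.
$$

It follows that $\mathbb EV=\nabla\Phi(y)$. By the same symmetry,

$$
\mathbb E\beta^2=\frac12\sum_{i,j}\frac{(p_iq_j-p_jq_i)^2}{p_iq_j+p_jq_i}
\le\sum_{i,j}\big(\sqrt{p_iq_j}-\sqrt{p_jq_i}\big)^2
=2-2\Big(\sum_i\sqrt{p_iq_i}\Big)^2\le2\,\mathrm{KL}(p\|q).
$$

The last step uses Jensen's inequality in the form $\sum_i\sqrt{p_iq_i}\ge e^{-\mathrm{KL}(p\|q)/2}$.

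By (11), $\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|p(w))+8/K$. The variance of $V$ is at most its second moment about $\sum_lq_lc_l$. Using (9), (11) and (12),

$$
\mathbb E\|V-\nabla\Phi(y)\|^2\le2\sum_ip_i\|\nabla E_i(y)-c_i\|^2+8G^2\,\mathbb E\beta^2
\le\frac{16G^2}\eta\mathcal B_\Phi(w,y)+\frac{192G^2}K. \tag{14}
$$

**Finite precision.** Every acceptance probability is at least $e^{-1/2}$, by (10). The exact and precision-$K'$ acceptance probabilities differ by at most $8/K'$. Thus the two accepted indices differ with probability at most $8e^{1/2}/K'$, and in that case $\|V^{K'}-V\|\le8G$.

If the indices agree, (11) and the $1$-Lipschitz property of $\tanh$ give $\|V^{K'}-V\|\le4G/\sqrt{K'}+8G/K'$. Consequently,

$$
\mathbb E\|V^{K'}-V\|^2=O(G^2/K').
$$

Telescoping gives $\mathbb E\hat V=\mathbb EV^{2^\Lambda K}$, which proves the bias bound. Moreover,

$$
\mathbb E\|\hat V-V\|^2\le2\,\mathbb E\|V^K-V\|^2+2\sum_{l=1}^\Lambda2^l\,\mathbb E\|V^{2^lK}-V^{2^{l-1}K}\|^2=O(\Lambda G^2/K).
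$$

Together with (14), this proves the second-moment bound.

One call gives the proposal distribution. At most three precisions are computed, each with $O(1)$ expected visits. The expected number of calls is $O(K+\sum_{l\le\Lambda}2^{-l}2^lK)=O(\Lambda K)$. ∎

### A.4 Proof of Theorem 2

A subgradient of $H_x$ takes two calls. If Step 1 applies, all claims follow from (5). Assume from now on that $n\log n\le\kappa^2$, and let $u$ minimize $\Phi$ on $\mathcal Y$.

Consider one inner step $z\to z^+$, with parameters $\theta$ and $w$, and put $y^+=\theta z^++(1-\theta)w$. The projection satisfies

$$
\theta\langle\hat V,z^+-u\rangle\le\frac{L\theta^2}2\big(\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2\big).
$$

Let $e=\nabla\Phi(y)-\hat V$. Apply (13) to $y^+-y=\theta(z^+-z)$, add the projection inequality, and use

$$
\theta\langle e,z^+-z\rangle\le\frac{16G^2\theta^2}\eta\|z^+-z\|^2+\frac{\eta\|e\|^2}{64G^2}.
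$$

Because $L/2=17G^2/\eta$, the terms in $\|z^+-z\|^2$ cancel, leaving

$$
\Phi(y^+)\le\Phi(y)+\theta\langle\nabla\Phi(y),u-z\rangle+\theta\langle e,z-u\rangle+\frac{\eta\|e\|^2}{64G^2}+\frac{L\theta^2}2\big(\|z-u\|^2-\|z^+-u\|^2\big).
$$

We have $\theta\le1/2$ and $\|z-u\|\le2\epsilon$. By Lemma 3, the two terms containing $e$ have total conditional expectation at most $(1-\theta)\mathcal B_\Phi(w,y)+\chi$, where

$$
\chi=O\big(\Lambda\eta/K+\epsilon G2^{-\Lambda/2}\big).
$$

Since $y=\theta z+(1-\theta)w$, convexity gives

$$
\begin{aligned}
\Phi(y)+\theta\langle\nabla\Phi(y),u-z\rangle+(1-\theta)\mathcal B_\Phi(w,y)
&=\theta\big[\Phi(y)+\langle\nabla\Phi(y),u-y\rangle\big]+(1-\theta)\Phi(w)\\
&\le\theta\Phi(u)+(1-\theta)\Phi(w).
\end{aligned}
$$

Let $\Gamma_s=\mathbb E\Phi(w_s)-\Phi(u)\ge0$, and let $R_s$ be $\mathbb E\|z-u\|^2$ at the start of epoch $s$. Averaging over an epoch yields

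$$
\Gamma_{s+1}\le(1-\theta_s)\Gamma_s+\frac{L\theta_s^2}{2n}(R_s-R_{s+1})+\chi.
$$

Divide by $\theta_s^2$ and sum, using $(1-\theta_s)/\theta_s^2\le1/\theta_{s-1}^2$. This gives

$$
\Gamma_S\le\frac8{S^2}\Big(\Gamma_0+\frac{L\epsilon^2}n\Big)+S\chi.
$$

By (5) and (10), $\Gamma_0\le32\kappa^2\delta/n+\delta/4$. Since $G\epsilon=16\kappa\delta$, we also have $L\epsilon^2=O(\kappa^2\delta\log n)$. Finally, $S\ge C_1\log2$. The parameter choices therefore give

$$
\Gamma_S=O(\delta/C_1^2+\delta/C_2),
$$

which is at most $\delta/4$ for large $C_1,C_2$. By (10),

$$
\mathbb EH_x(w_S)-\min_{\mathcal Y}H_x\le\Gamma_S+\eta(\log n+1/2)\le\delta/2.
$$

The expected number of switches is $O(nS)=O(\kappa\sqrt{n\log n})$. The expected number of calls is $O(nS\Lambda K)=O(nS^2\Lambda^2)$, with $\Lambda=O(\log(2\kappa))$. Multiplying by $T=O(\epsilon^{-2})$ completes the proof. ∎

### A.5 Proof of Theorem 3

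For the rescaled problem, use the parameters $\rho'=\rho/\sqrt\sigma$, $\hat\rho'=\hat\rho/\sqrt\sigma$ and $M'=M/\sqrt\sigma$. Its objective is still $M$-Lipschitz, so we keep $\Delta=MD$. Inequality (2) holds at its feasible points with margin $\sigma'=\sqrt\sigma$. With $\mu'=\mu/\sqrt\sigma$ and $\epsilon'=c\epsilon\sqrt\sigma$, we have

$$
\sigma'\mu'=\mu,\qquad\hat\rho'\epsilon'=c\hat\rho\epsilon.
$$

For small $c$, Lemma 1 applies with the constant $A=2(1+M/\sqrt\mu)$. It shows that a nearly $\epsilon'$-stationary point of the rescaled problem is nearly $\epsilon$-KKT. Definition 2 is unaffected by rescaling $g$.

The rescaled parameters give $T=O(\sigma^{-1/2}\epsilon^{-2})$ and $\kappa=O(\sigma^{-1/2}\epsilon^{-1})$. Theorems 1 and 2 finish the proof. ∎

### A.6 Proof of Lemma 4

**Part 1.** We have $\psi(y_i)v_i=0$ and $v_0=v(a)=0$. Summation by parts gives

$$
\langle\xi,v\rangle=\|v\|^2+\sum_iw_i(v_{i-1}-v_i).
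$$

If $w_i>0$, then $y_{i-1}>y_i$, so $v_{i-1}\ge v_i$. This proves the claim and shows that $\|v\|\le\|\xi\|$.

**Part 2.** Call a maximal interval of indices with $e_i\ge0$ a *run*. Along a run, $y_i$ drops by at least $\tau$ at each step. Hence at most $2(2+t)k+1$ of its indices have $|y_i|\le(2+t)a$. Every other index has $|v_i|>(1+t)a$, and there are at most $k$ of those because $\|v\|\le ta\sqrt k$. So each run has length at most $\ell=(6+2t)k$.

If $i$ lies in a run ending at $l$, then $w_{l+1}=0$, and

$$
0\le w_i=\sum_{j=i}^l\big(v_j-\psi(y_j)-\xi_j\big)\le\sum_{j=i}^l|v_j-\xi_j|.
$$

Applying Cauchy–Schwarz within each run and summing gives $\|w\|\le\ell\|v-\xi\|\le2\ell\|\xi\|$. This is the stated bound.

**Part 3.** We may assume $t\le1$, so $\ell\le8k$. Let $j$ be the first index with $y_j<3a/8$. Each step drops by at most $\tau$, so $j>k/4$, and the $k/4$ preceding coordinates lie in $[3a/8,5a/8]$. At each of them, $\psi\ge a/8$.

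Let $l\ge j-1$ be the first index with $w_{l+1}=0$. The indices $j,\dots,l$, if there are any, lie in one run. Thus $I=\{j-k/4,\dots,l\}$ has at most $9k$ elements. Summing the definition of $\xi_i$ over $I$ gives

$$
\frac{ak}{32}\le\sum_{i\in I}\psi(y_i)\le\sum_{i\in I}(v_i-\xi_i)\le3\sqrt k\cdot2\|\xi\|=6tak.
$$

Hence $t\ge1/192$. ∎

### A.7 Proof of Lemma 5

**Regularity.** The function $v-\psi$ is $1$-Lipschitz and vanishes at zero. So $h$ has a $1$-Lipschitz gradient and $\|\nabla h(y)\|\le\|y\|$. The claimed constants follow. The starting point $p^\circ=(0,1)$ is feasible because $g(p^\circ)\le a-r\le-3r/4$. By (6), we also have $0\le\Psi\le r/16$.

**Slater margin.** Let $p=(x,z)$, $y=U^\top x$ and $p_s=(1-s)p+sp^\circ$, with $0\le s\le1/2$. In this range of $s$, the condition $\psi((1-s)y_{c,i})\ne0$ forces $0<y_{c,i}\le3a/2$. Therefore

$$
\Psi(y)-\Psi((1-s)y)\le s\,bN\cdot\frac a4\cdot\frac{3a}2\le\frac{3rs}8.
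$$

The function $g(x,z)+\Psi(U^\top x)$ is convex and is at most $-3r/4$ at $p^\circ$. It follows that $g(p_s)\le(1-s)g(p)-3rs/8$. Since $\|p_s-p\|^2\le8s^2$, the choice $s=r/(32\hat\rho)$ proves (8).

**KKT points.** Let $(x,z)$ be $\epsilon$-KKT with multiplier $\lambda$, and let $y=U^\top x$. Feasibility gives $z\ge-1/16$. The $z$-component of (4) therefore reads

$$
|1-\lambda r+\nu_z|\le\epsilon,
$$

where $\nu_z\ge0$, and $\nu_z=0$ unless $z=1$. Hence $\lambda\ge1/(2r)$. Dividing the $x$-component by $\lambda$ gives

$$
\|U\xi+\nu x\|\le2r\epsilon,\qquad\xi\in\nabla h(y)+\sum_{j=0}^m\alpha_j\,\partial P_j(y). \tag{15}
$$

Here $\nu\ge0$, and $\nu=0$ unless $\|x\|=2$. The weights satisfy $\alpha_0=1/\lambda$ and $\sum_{j\ge1}\alpha_j=1$. For $j\ge1$, a weight is positive only if $P_j(y)=\max_{l\ge1}P_l(y)$.

A subgradient of $e\mapsto\|e_+\|$ is nonnegative, vanishes where $e_i<0$, and has norm one if $e_+\ne0$. Thus each chain $\xi_c$ has the form in Lemma 4, with some $w_c$ and $t_c$. If $w^{(j)}$ collects the weights on the links owned by $j$, then

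$$
P_j(y)>0\quad\Longrightarrow\quad\|w^{(j)}\|=\alpha_j. \tag{16}
$$

Let $v=(v(y_{c,i}))_{c,i}$. Pair (15) with $Uv$, and use Lemma 4(1) and $\langle y,v\rangle\ge0$. This gives $\|v\|\le2r\epsilon$, so

$$
\|y\|\le a\sqrt{bN}+2r\epsilon\le3/2.
$$

If $\nu>0$, the component of $x$ orthogonal to the columns of $U$ therefore has norm at least one. Then (15) gives $\nu\le2r\epsilon$. In all cases,

$$
\|\xi\|\le6r\epsilon=\frac{\bar\epsilon}{300},\qquad\sum_ct_c^2\le\frac b{300^2},\qquad\sum_ct_c\le\frac b{300}.
$$

By Lemma 4(2) and (6),

$$
\sum_j\|w^{(j)}\|\le\sqrt2\sum_c\|w_c\|\le4\sqrt2\,ak^{3/2}b\Big(\frac1{100}+\frac1{300^2}\Big)<\frac12. \tag{17}
$$

If $\max_{j\ge1}P_j(y)>0$, then (16) gives $\sum_{j\ge1}\|w^{(j)}\|=1$, contradicting (17). So $P_j(y)=0$ for all $j\ge1$.

For $m\ge2$, the function $P_0$ is identically zero. For $m=1$, we have $r=1$ and

$$
z=h(y)-g(x,z)\le\|v\|^2/2+\epsilon^2/\lambda\le4\epsilon^2<1.
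$$

Then $\nu_z=0$ and $\alpha_0=1/\lambda\ge1/2$. Now (16) and (17) give $P_0(y)=0$ in this case too.

All links are therefore nonpositive. By Lemma 4(3), at most $(192/300)^2b<b/2$ chains contain a coordinate below $3a/8$. ∎

### A.8 Proof of Lemma 6

Fix the algorithm's random seed. For each chain, keep a counter $l_c$, initially zero. At the start of a visit to index $j$, increase $l_c$ by one if $j$ owns link $(c,l_c+1)$. Call the columns $u_{c,i}$ of $U$ with $i\le l_c$ *revealed*, and the others *hidden*. Each visit reveals at most one column. After this update, the visited index owns no link $(c,l_c+1)$.

Call a query $(x,z)$ *good* if $|\langle u,x\rangle|<\tau/2$ for every hidden column $u$. At a good query, every link $(c,i)$ with $i\ge l_c+2$ is negative. Also, $v-\psi$ vanishes at every hidden coordinate, because $\tau/2\le a/8$. Hence the returned subgradient involves only revealed columns.

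Consider a modified oracle that returns the true values but deletes the hidden columns from the subgradient. It agrees with the true oracle at good queries. It therefore suffices to show that, under the modified oracle, all queries and the output are good with probability at least $9/10$. We treat the output as one more query.

Let the history contain the revealed columns and the entire vector $U^\top x_s$ for every past query. This history determines the next query $x_t$. Let $W_t$ be the span of the past queries and of the columns revealed before $x_t$ is chosen.

The history consists of adaptively chosen products with $U^\top$ and columns of $U$. Given the history, the law of $U$ is therefore invariant under orthogonal maps that fix $W_t$ pointwise. Let $\omega_t$ be the normalized component of $x_t$ orthogonal to $W_t$, or zero if that component vanishes. Concentration on the sphere gives, for each column $u$,

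$$
\Pr(|\langle u,\omega_t\rangle|>s)\le2\exp\big(-(d-Q'-bN)s^2/2\big).
$$

Take $s=\tau/(8\sqrt{Q'bN})$. By a union bound, with probability at least $9/10$, all these inner products are at most $s$ in absolute value.

The nonzero $\omega_t$ are orthonormal. On this event, every $\omega$ in their span satisfies $\|U^\top\omega\|\le(\tau/8)\|\omega\|$. By induction, $x_t=\omega+u'$, where $\omega$ lies in that span and $u'$ lies in the span of the revealed columns. Hence

$$
4\ge\|x_t\|^2\ge(1-\tau^2/64)\|\omega\|^2,
$$

so $\|\omega\|\le3$. Every hidden column $u$ is orthogonal to $u'$, and therefore $|\langle u,x_t\rangle|\le3\tau/8<\tau/2$. All queries and the output are good.

Now fix any $\epsilon$-KKT point. By Lemma 5, more than $bN/2$ of its coordinates are at least $3a/8$. At least $bN/4$ of these coordinates are still hidden, and at the output they are at most $a/8$. The squared distance between the two points is at least

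$$
\frac{bN}4\cdot\frac{a^2}{16}\ge\frac r{128}.
$$

This proves the lemma. ∎

In the model of Remark 2, the value of the visited function at a good query is also independent of the hidden coordinates. The modified oracle can then set those coordinates to zero, so the queries depend on $U$ only through revealed columns. Each hidden column is conditionally uniform on the unit sphere orthogonal to the revealed ones. A direct union bound shows that $d\ge bN+32\tau^{-2}\log(20Q'bN)$ suffices.

### A.9 Proof of Theorem 4 and Corollary 1

**Rescaling.** Set

$$
c_1=D/5,\qquad c_2=\min\{1,\rho c_1^2,Mc_1/5\},\qquad\rho^*=\hat\rho c_1^2/c_2\ge1.
$$

The functions $c_2f_j(\cdot/c_1)$ on $c_1\mathcal X$ satisfy Assumption 1 with the prescribed constants. Take

$$
\sigma_0=\frac{c_2}{384\rho^*},\qquad r=\sqrt{\sigma/\sigma_0},\qquad\epsilon_0\le\sqrt{\sigma_0}.
$$

Apply (8) with parameter $\rho^*$. At every $\epsilon^2$-feasible point of the rescaled instance, the left side of (2) is at most $\epsilon^2-3\sigma<-\sigma$. So Assumption 2 holds.

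**Part (b).** An $\epsilon$-KKT point of the rescaled instance corresponds to a $C\epsilon$-KKT point of (7), where $C$ depends only on the fixed constants. Build (7) with accuracy $C\epsilon$. Since $r\ge\epsilon/\sqrt{\sigma_0}$, we have $c_1\sqrt{r/128}>\epsilon$ once $\epsilon_0$ is small.

By Lemma 6, an algorithm with at most $bN/4-1$ switches succeeds with probability at most $1/10$. By (6),

$$
bN=\Omega\big(r^{-2}\epsilon^{-3}\min\{\sqrt m,(r\epsilon)^{-1}\}\big)
=\Omega\big(\min\{\sqrt m\,\sigma^{-1}\epsilon^{-3},\ \sigma^{-3/2}\epsilon^{-4}\}\big).
$$

Both $bN$ and $1/\tau$ are bounded by polynomials in $1/\epsilon$, which gives the stated dimension.

**Part (a).** Take $\sigma=\sigma_0$, so that $r=1$ and $m=1$ is allowed. By Lemma 1, a nearly $\epsilon$-stationary point lies within $\epsilon$ of an $O(\epsilon)$-KKT point. The argument for part (b) applies with a larger $C$.

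**Corollary 1.** For the upper bound, use the rescaling of Theorem 3 and always solve the subproblem by $\lceil64\kappa^2\rceil$ steps of (5). This takes $O(T\kappa^2)=O(\sigma^{-3/2}\epsilon^{-4})$ calls.

For the lower bound, take the instances of part (b) with at least $\sigma^{-1}\epsilon^{-2}$ constraints. Present their maximum $g$ as a single constraint, repeated $m$ times. This leaves Assumptions 1 and 2 and Definition 2 unchanged. Each call to the new instance can be simulated with at most two calls and two switches on the original one. Part (b) therefore gives a lower bound of $\Omega(\sigma^{-3/2}\epsilon^{-4})$ calls. ∎
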